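# The Iterates of Memoryless Non-quasi-Newton Methods Need Not Converge on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiao, Yu and Chen proved that their hybrid memoryless non-quasi-Newton method with Wolfe line search gives $\liminf\|g_k\|=0$ on convex $C^2$ functions with bounded level sets. We show that this cannot be strengthened to convergence of the iterates. We construct a convex $C^\infty$ function of two variables with bounded level sets, and an open set of starting points, for which exact line searches satisfy the strong Wolfe conditions and the iterates have four cluster points. The example also applies to the Perry-Shanno, BFGS, DFP and Polak-Ribière-Polyak methods. A second construction, with finite smoothness, uses unit steplengths. It shows that, for $N\ge2$ and any Wolfe parameters, growth of order $P$ guarantees convergent iterates for the non-hybrid method on convex $C^N$ functions with bounded level sets if and only if $P\le N$.

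**Keywords** memoryless non-quasi-Newton method; convergence of iterates; Wolfe line search; counterexample.

**MR Subject Classification** 65K10; 90C25; 90C53

## 1. Introduction

We study line search methods for the problem
$$\min f(x),\quad x\in R^n, \tag{1.1}$$
where $f\in C^2$ is convex and has bounded level sets. Let $f^*$ be the minimum value and $S$ the set of minimizers. We say that $f$ has growth of order $P$ if, for some $c>0$ and all $x$ near $S$,
$$f(x)-f^*\ge c\,\mathrm{dist}(x,S)^P. \tag{1.2}$$

Jiao, Yu and Chen [1] modified the memoryless method of Perry [2] and Shanno [3] by estimating curvature from function values. They proved $\liminf\|g_k\|=0$ for the resulting Method A on uniformly convex functions, and for a hybrid Method B on convex functions. In the first case the iterates converge, since the minimizer is unique. In the second case it follows only that $f(x_k)\to f^*$, as in Powell's theorem [4] for the BFGS method. We ask whether the iterates converge in this case too.

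Steepest descent with Armijo backtracking has convergent iterates on convex functions [5]. The argument of Absil, Mahony and Andrews [6] gives the same conclusion from Wolfe steps, an angle condition and a Łojasiewicz inequality, which for convex functions follows from (1.2). The closest negative results are those of Gonzaga [7] and of Bolte and Pauwels [8]. They found convex functions, of any prescribed finite smoothness in [8], on which steepest descent with exact line search does not converge. However, steepest descent cannot approach a cycle of distinct minimizers while satisfying the sufficient decrease condition, because that condition bounds its steps by a multiple of $\mathrm{dist}(x_k,S)$.

For conjugate gradient and quasi-Newton methods there are counterexamples on nonconvex functions [9–11], on nonsmooth convex functions [12,13], and for DFP with inexact searches [14]. In those examples the method fails to minimize $f$. We know of no earlier example in which such a method minimizes a smooth convex function with bounded level sets and its iterates fail to converge.

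We give such examples for exact line searches in Section 3, and for unit steplengths in Section 4. Section 5 derives the sharp growth condition. Following Powell [9] and Dai [10], we first prescribe iterates and gradients that approach a cycle, and then construct the function. Convex interpolation at infinitely many scales is also the approach of [8].

## 2. The methods and an interpolation lemma

Write $g_k=\nabla f(x_k)$, $f_k=f(x_k)$, $\delta_k=x_{k+1}-x_k$, $\gamma_k=g_{k+1}-g_k$, and
$$R_k=f_{k+1}-f_k-g_k^{\rm T}\delta_k,\qquad e_k=-g_k^{\rm T}\delta_k,\qquad q_k=-g_{k+1}^{\rm T}\delta_k/e_k .$$
The iteration is $x_{k+1}=x_k+\lambda_kd_k$, with $d_1=-g_1$, $d_{k+1}=-H_{k+1}g_{k+1}$ and
$$H_{k+1}=t_kV_k^{\rm T}V_k+\frac{\delta_k\delta_k^{\rm T}}{\rho_k\,\delta_k^{\rm T}\gamma_k},\qquad V_k=I-\frac{\gamma_k\delta_k^{\rm T}}{\delta_k^{\rm T}\gamma_k},\qquad t_k=\frac{\delta_k^{\rm T}\gamma_k}{\|\gamma_k\|^2}. \tag{2.1}$$
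Method A takes $\rho_k=2R_k/\delta_k^{\rm T}\gamma_k$, and the Perry-Shanno method takes $\rho_k=1$. Given $\alpha,\varepsilon_1>0$, Method B makes the first choice if
$$R_k\,\delta_k^{\rm T}\gamma_k/\|\delta_k\|^2>\varepsilon_1\|g_k\|^\alpha, \tag{2.2}$$
and the second otherwise. Since our question concerns infinite sequences, the stopping tolerance of [1] is set to zero. The restart test of [1] uses the same tolerance, so it is never active.

For $0<\beta<\frac12$ and $\beta<\sigma<1$, the Wolfe conditions are
$$f_k-f_{k+1}\ge\beta e_k,\qquad q_k\le\sigma. \tag{2.3}$$
The strong Wolfe conditions also require $q_k\ge-\sigma$.

**Lemma 2.1** *If $\delta_k^{\rm T}\gamma_k>0$ and $\rho_k>0$, then $H_{k+1}$ is positive definite, and*
$$\gamma_k^{\rm T}d_{k+1}=\frac{q_ke_k}{\rho_k},\qquad -g_{k+1}^{\rm T}d_{k+1}=\frac{e_k}{1-q_k}\Big(\frac{\|g_{k+1}-q_kg_k\|^2}{\|\gamma_k\|^2}+\frac{q_k^2}{\rho_k}\Big). \tag{2.4}$$

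**Proof** The kernel of $V_k$ is spanned by $\gamma_k$. This gives positive definiteness and $H_{k+1}\gamma_k=\delta_k/\rho_k$, hence the first identity. The second follows from $\delta_k^{\rm T}\gamma_k=(1-q_k)e_k$ and $V_kg_{k+1}=(g_{k+1}-q_kg_k)/(1-q_k)$. □

We call a descent method *conjugate* if $d_1=-g_1$ and, with exact line searches, $\gamma_k^{\rm T}d_{k+1}=0$ for all $k$. By (2.4), the three methods above are conjugate. So are BFGS, DFP and limited memory BFGS started from the identity, and the Hestenes-Stiefel and Polak-Ribière-Polyak methods. In the plane this relation determines the search line, a fact also exploited by Powell [15].

For $2<P\le\infty$, let $\mathcal F_P$ be the class of convex functions on $R^2$ that have bounded level sets, are $C^N$ for every integer $N<P$, and satisfy (1.2) if $P<\infty$. This class is invariant under affine changes of variables. Its members satisfy Assumption H2 of [1], under which Method B was analyzed.

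Below, $c$ and $C$ denote positive constants independent of the iteration indices. Let $x=(u,v)$, $S=[u_-,u_+]\times\{0\}$ and $D(x)=\mathrm{dist}(x,S)$. Fix $0<\nu<1$ and put $h_k=\nu^{k/2}$. Given data $(x_k,g_k,f_k)_{k\ge1}$, with $f_k$ positive and decreasing, put
$$\Gamma_k=f_k/h_k,\qquad R_{ik}=f_i-f_k-g_k^{\rm T}(x_i-x_k).$$
We impose the following conditions on the data.

**H3** (i) $D(x_k)\le Ch_k$, $\|g_k\|\le C\Gamma_k$, and both endpoints of $S$ are cluster points of $\{x_k\}$.

(ii) $R_{ik}\ge c(f_i+f_k)$ whenever $i\ne k$.

(iii) $ch_k^P\le f_k\le Ch_k^P$ if $P<\infty$, and $f_{k+2}/f_k\to0$ if $P=\infty$.

**Lemma 2.2** *Assume H3. Let $\psi(t)=\sqrt{1+t^2}-1$, and let $w_k$ be vectors of the form $(O(h_k),1)$. There exist $\eta,c_0>0$ and $f\in\mathcal F_P$, with minimum value $0$ and set of minimizers $S$, such that*
$$f(x)=f_k+g_k^{\rm T}(x-x_k)+\eta f_k\,\psi\big(w_k^{\rm T}(x-x_k)/h_k\big) \tag{2.5}$$
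*on the disc $U_k=\{x:\|x-x_k\|<c_0h_k\}$, for every $k$.*

**Proof** By H3(iii),
$$\Gamma_i\le C\nu^{(i-k)/2}\Gamma_k\quad(i\ge k),\qquad\text{and hence}\qquad \Gamma_kh_i\le C(f_i+f_k)\quad\text{for all } i,k. \tag{2.6}$$
Let $L_1,\dots,L_4$ be the functions $v,\,-v,\,u-u_+,\,u_--u$. Then $D/2\le\max_lL_l\le D$. Choose $K\ge1$ with $D(x_k)\le(K-1)h_k$. Let $\phi_{k0}$ be the right side of (2.5), and put
$$\phi_{kl}=\eta\Gamma_k(L_l-Kh_k),\qquad l=1,\dots,4.$$
These functions are convex, with Lipschitz constants at most $C\Gamma_k$. We claim that, for small $\eta$,
$$\phi_{kl}(x)\le C\Gamma_kD(x)-\eta f_k\quad\text{for all }x, \tag{2.7}$$
$$\phi_{kl}(x_i)\le f_i-\eta(f_i+f_k)\quad\text{for }(k,l)\ne(i,0). \tag{2.8}$$

Let $i\to\infty$ in H3(ii) along subsequences tending to the endpoints of $S$. This gives $f_k+g_k^{\rm T}(x-x_k)\le-cf_k$ on $S$. The last term of (2.5) is at most $C\eta\Gamma_k(h_k+D(x))$. Together with H3(ii) and (2.6), this proves both claims for $l=0$.

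For $l\ge1$, (2.7) is immediate. Moreover, $\phi_{kl}(x_i)$ is at most $-\eta f_k$ if $k\le i$, and at most $C\eta f_i-\eta f_k$ if $k>i$. This proves (2.8).

Fix such an $\eta$. We use an infinite version of the regularized maximum [16]. Let $\xi_{kl}$ be independent random variables with an even $C^\infty$ density $\chi$ supported in $[-\frac12,\frac12]$, and define
$$f(x)=\mathbb E\,\sup_{k,l}\big(\phi_{kl}(x)+\eta f_k\xi_{kl}\big).$$
This function is finite and convex. On $S$ all the terms are negative and tend to zero, so $f=0$ there. By (2.6) and (2.8), if $c_0$ is small, the term $(i,0)$ is the largest throughout $U_i$, for all values of the $\xi_{kl}$. Hence (2.5) holds.

Now let $x\notin S$, write $D=D(x)$, and let $k$ be the least index with $4(K+1)h_k\le D$. One of the terms $(k,l)$ is at least $\eta\Gamma_kD/4$. Thus
$$f(x)\ge\eta\Gamma_kD/4 .$$
It follows that $S$ is the set of minimizers, that the level sets are bounded, and that (1.2) holds if $P<\infty$.

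By (2.7), a term with first index $i$ is at most $\Gamma_i(CD-\eta h_i/2)$. There is therefore an integer $J$, independent of $x$, such that this term is negative for $i<k-J$ and less than $\eta\Gamma_kD/8$ for $i>k+J$. Only the indices $|i-k|\le J$ contribute near $x$. With these indices,
$$f(x)=\int\big(\max_{i,l}y_{il}\big)\prod_{i,l}\chi\Big(\frac{y_{il}-\phi_{il}(x)}{\eta f_i}\Big)\frac{{\rm d}y_{il}}{\eta f_i}.$$
So $f$ is $C^\infty$ off $S$.

For $N\ge1$, the derivatives of order $N$ of $\phi_{il}/f_i$ are $O(h_i^{-N})$. If $x$ is close to $S$, then $ch_k\le D\le Ch_k$, and the maximum in the integrand lies in $[0,Cf_{k-J}]$ on the support of the product. Differentiation under the integral gives
$$\|\nabla^Nf(x)\|\le C_Nf_{k-J}h_k^{-N},\qquad N\ge0.$$
For $N<P$ this tends to zero as $x$ approaches $S$. By induction and the mean value theorem, $f$ is $C^N$ on $R^2$, with these derivatives vanishing on $S$. □

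## 3. Nonconvergence with exact line search

Let $0<\nu\le4/5$ and $a_j\in(0,1)$, to be chosen below. Let $u_1,u_2,\dots$ repeat the values $-1,-\frac12,1,\frac12$, and put $l_k=u_{k+1}-u_k$. Define
$$\tau_{2j-1}=(-1)^{j-1}a_j\nu^j\quad(j\ge1),\qquad \tau_{2j}=(-1)^{j-1}\nu^j\quad(j\ge0),\qquad n_k=(\tau_k,1),$$
$$v_k=\sum_{i\ge k}l_i\tau_i,\qquad x_k=(u_k,v_k),\qquad g_k=G_kn_{k-1}.$$
Here $G_1=1$ and $G_{k+1}=r_kG_k$, where $r_k=(\tau_{k-1}-\tau_{k+1})/(\tau_k-\tau_{k+1})$. Explicitly,
$$r_{2j-1}=\frac{1+\nu}{\nu(1-a_j)}\ge1+\frac1\nu,\qquad r_{2j}=\frac{a_j+\nu a_{j+1}}{1+\nu a_{j+1}}\in[a_j,1). \tag{3.1}$$
The numbers $v_k$ decrease to zero, and
$$\delta_k=l_k(1,-\tau_k),\qquad \gamma_k=(G_{k+1}-G_k)\,n_{k+1}. \tag{3.2}$$
Consequently $g_{k+1}^{\rm T}\delta_k=0$ and $\gamma_k^{\rm T}\delta_{k+1}=0$.

If $P=\infty$, take $\nu=4/5$ and $a_j=10^{-3}/\sqrt j$. If $P<\infty$, take $\nu$ with $\nu^{P-2}\le1/50$, and take $a_j$ equal to a constant for which $r_{2j-1}r_{2j}=\nu^{P-1}$. Such a constant exists by continuity. In both cases,
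$$r_{2j-1}r_{2j}\le\nu/50. \tag{3.3}$$
Finally, set
$$f_k=\frac{2\nu}3\sum_{i\ge k}e_i. \tag{3.4}$$

**Lemma 3.1** *These data satisfy H3, with $S=[-1,1]\times\{0\}$.*

**Proof** Put $W_j=(1+\nu)\nu^{j-1}G_{2j-1}$. Since $e_k=G_kl_k(\tau_k-\tau_{k-1})$, we have
$$W_j/4\le e_{2j-1}\le W_j/2,\qquad e_{2j}=3W_j/2,\qquad W_{j+1}=\nu r_{2j-1}r_{2j}W_j .$$
By (3.3) and (3.4),
$$\nu W_j\le f_{2j}<f_{2j-1}\le1.4\,\nu W_j. \tag{3.5}$$
This gives H3(i) and H3(iii).

For H3(ii), suppose that $\min(i,k)\in\{2j-1,2j\}$. It suffices to prove $R_{ik}\ge cW_j$. After a reflection in $u$, we may assume that $u_{2j-1}=-1$.

*Case 1: both indices are in $\{2j-1,2j\}$.* The two values of $R_{ik}$ are $\frac{2\nu}3e_{2j-1}$ and $(1-\frac{2\nu}3)e_{2j-1}$.

*Case 2: $i>2j$.* If $k=2j$, both components of $g_k$ are positive, $u_i\le u_{k+1}$ and $v_i\le v_{k+1}$. Hence $-g_k^{\rm T}(x_i-x_k)\ge e_k\ge1.5\,\nu W_j$.

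If $k=2j-1$, then
$$-g_k^{\rm T}(x_i-x_k)=G_k\big(v_k-v_i+\nu^{j-1}(u_i+1)\big)\ge1.5\,\nu W_j .$$
Indeed, for $i\ge k+4$ we have $v_k-v_i\ge1.5\,\nu^j(1+\nu)$. For $i=k+2,k+3$ we have $v_k-v_i\ge1.5\,\nu^j$ and $u_i+1\ge1.5$. For both values of $k$, (3.5) now gives $R_{ik}\ge0.1\,\nu W_j$.

*Case 3: $k>2j$.* We have $v_i\le10\nu^j$ and $|\tau_{k-1}|\le\nu^j$. By (3.1) and (3.3), all $a_m\le1/50$, and $G_k\le\nu^{1-j}W_j/25$. Thus $g_k^{\rm T}(x_i-x_k)\le0.48\,\nu W_j$. Also $f_k\le0.03\,\nu W_j$, so $R_{ik}\ge0.49\,\nu W_j$. □

We next choose the vectors $w_k$ of Lemma 2.2 so that nearby runs follow this trajectory.

**Theorem 3.2** *Let $2<P\le\infty$. There exist $f\in\mathcal F_P$, a nonempty open set $\Omega\subset R^2$ and $\beta_P>0$, with $\beta_\infty=\frac12$, such that every conjugate method with exact line search, started in $\Omega$, has the following properties.*

(i) *Every line minimizer is unique and satisfies the strong Wolfe conditions for all $\beta\le\beta_P$ and all $\sigma$.*

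(ii) *The function values tend to $f^*$ at least R-linearly, but the iterates have exactly four cluster points.*

**Proof** Apply Lemma 2.2 with $w_k=n_k$ for odd $k$ and $w_k=n_{k+1}$ for even $k$. On $U_k$,
$$\nabla f(x)=g_k+\eta\Gamma_k\,\psi'\big(w_k^{\rm T}(x-x_k)/h_k\big)\,w_k. \tag{3.6}$$
In $U_k$, the second derivative of $f$ is positive along any line not orthogonal to $w_k$. For small $|z|$, let $T_k(z)$ be the solution $T$ of $\eta\Gamma_k\psi'(T/h_k)=zG_k$. Uniformly in $k$, we have $|T_k(z)|\le C|z|h_k$.

Since $g_1^{\rm T}\delta_1<0$, there is a symmetric positive definite matrix $Q$ with $Qg_1=-\delta_1$. For the moment, use $-Q\nabla f$ as the first direction. Mark by hats the run starting at a point $\hat x_1$ near $x_1$, and put $\Delta_k=\hat x_k-x_k$.

Let $k=2j-1$. Call the run *aligned at $k$, with parameter $z_j$*, if $\hat x_k\in U_k$, $\hat g_k=g_k+z_jG_kn_k$, and the search line from $\hat x_k$ is orthogonal to $n_k$.

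By the implicit function theorem, $\hat x_2$ and $\hat x_3$ depend continuously on $\hat x_1$. Since $w_2=w_3=n_3$, (3.2) and (3.6) show that $\hat\gamma_2$ is parallel to $n_3$. Hence every run starting close enough to $x_1$ is aligned at $3$, with $z_2$ and $\Delta_1,\Delta_2,\Delta_3$ as small as we please.

Suppose that the run is aligned at $k=2j-1$, with $|z_j|$ small. Its search line is $n_k^{\rm T}(x-x_{k+1})=T_k(z_j)$. Define a candidate for the next iterate by
$$n_k^{\rm T}\Delta_{k+1}=T_k(z_j),\qquad n_{k+2}^{\rm T}\Delta_{k+1}=0 .$$
Since $|\det(n_k,n_{k+2})|\ge a_j\nu^j$,
$$\|\Delta_{k+1}\|\le C|z_j|/a_j. \tag{3.7}$$
If the candidate lies in $U_{k+1}$, its gradient is exactly $g_{k+1}=G_{k+1}n_k$. It is then the unique minimizer on the line.

By (3.2), $n_k=r_{k+1}n_{k+1}+(1-r_{k+1})n_{k+2}$. Therefore $\hat\gamma_k=\gamma_k-z_jG_kn_k$ is parallel to
$$\hat n=n_{k+1}+z_{j+1}n_{k+2},\qquad\text{where}\quad z_{j+1}=-\frac{(1-r_{k+1})z_j}{r_k-1-r_{k+1}z_j}.$$
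For $|z_j|\le\frac12$, (3.1) gives
$$|z_{j+1}|\le\nu\,\frac{1-r_{k+1}}{1-r_{k+1}/2}\,|z_j|\le\nu(1-a_j/2)|z_j|. \tag{3.8}$$

The next search line is orthogonal to $\hat n$. Define a candidate on it by
$$\hat n^{\rm T}(\delta_{k+1}+\Delta_{k+2}-\Delta_{k+1})=0,\qquad n_{k+2}^{\rm T}\Delta_{k+2}=T_{k+2}(z_{j+1}).$$
These equations imply
$$n_{k+1}^{\rm T}\Delta_{k+2}=(n_{k+1}-n_{k+2})^{\rm T}\Delta_{k+1}-z_{j+1}\big(n_{k+2}^{\rm T}\delta_{k+1}+T_{k+2}(z_{j+1})\big)=O(\nu^j|z_j|/a_j).$$
Since $|\det(n_{k+1},n_{k+2})|\ge\nu^j$, the bound (3.7) holds for $\Delta_{k+2}$ too. If this candidate lies in $U_{k+2}$, its gradient is $G_{k+2}\hat n$, so it is the unique line minimizer. In that case $\hat\gamma_{k+1}$ is parallel to $n_{k+2}$, and the run is aligned at $k+2$ with parameter $z_{j+1}$.

For both choices of $\{a_j\}$, (3.8) gives
$$|z_j|\le|z_2|\,\nu^{j-2}\exp\Big(-\frac12\sum_{i=2}^{j-1}a_i\Big)\le C|z_2|a_j\nu^j .$$
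Thus $\|\Delta_i\|\le C|z_2|h_i$ for $i\ge4$. If $|z_2|$ is small, every candidate lies in its disc, and the induction is complete. The run has the cluster points $(\pm1,0)$ and $(\pm\frac12,0)$, and $f(\hat x_i)\le Cf_i$. This proves (ii).

Let $\zeta=\sup_i\|\Delta_i\|/h_i$, which tends to zero as $\hat x_1\to x_1$. For $i\ge3$ we have $(\hat g_i-g_i)^{\rm T}\hat\delta_i=0$. Hence
$$|f(\hat x_i)-f_i|+|\hat e_i-e_i|\le C\zeta f_i\le C\zeta e_i .$$
The first two steps are covered by continuity. So, for $\hat x_1$ close to $x_1$, all $\hat e_i$ are positive, and by (3.4) all steps satisfy (2.3) with $\beta_P=5\nu/8<2\nu/3$. Since $\hat q_i=0$, (i) follows.

Finally, replace $f(x)$ by $f(Q^{1/2}x)$. The first direction becomes the negative gradient. Function values and products of gradients with steps are unchanged, so conjugacy, exactness and (2.3) are preserved. □

## 4. Nonconvergence with unit steplengths

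A line search for a quasi-Newton method usually tries $\lambda_k=1$ first and accepts it if it satisfies the Wolfe conditions. The next theorem applies to every such search. In part (a), the term containing $R_k$ is what allows $\sigma$ to be arbitrarily small.

**Theorem 4.1** *In each case below there exist a function $f$ on $R^2$ and a starting point such that the steplengths $\lambda_k=1$ satisfy the strong Wolfe conditions for all $k$, and the iterates have exactly four cluster points.*

(a) *The Wolfe parameters and $P\in(2,\infty)$ are arbitrary, and $f\in\mathcal F_P$. The method is Method A, or Method B with given $\varepsilon_1>0$ and $\alpha\ge2P/(P-1)$.*

(b) *The parameters satisfy $\beta\le0.4$ and $\sigma\ge0.9$, and $f\in\mathcal F_P$ for some $P>10$. The method is Method A, Method B with any $\alpha,\varepsilon_1>0$, or the Perry-Shanno method.*

**Proof** *Step 1: the recursion.* Let $s>0$ be small. We run the method in the Euclidean coordinates $(u/s,v)$, but record all data in the coordinates $(u,v)$. A gradient $(y_1,y_2)$ then has squared norm $s^2y_1^2+y_2^2$. Write
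$$g_k=G_k(m_k,1),\qquad\delta_k=l_k(1,-\tau_k),\qquad\pi_k=\tau_k-m_k,\qquad e_k=G_kl_k\pi_k .$$
Given numbers $q_k,r_k,\rho_k$, prescribe
$$G_{k+1}=r_kG_k,\qquad m_{k+1}=\tau_k-\frac{q_k}{r_k}\pi_k,\qquad f_k-f_{k+1}=\Big(1-\frac{\rho_k(1-q_k)}2\Big)e_k. \tag{4.1}$$
Then $q_k$ and $\rho_k$ have their meanings in Method A. Define $\delta_{k+1}=d_{k+1}$, and put
$$p_k=\frac{r_k-q_k}{r_k-1},\qquad\omega_k=\tau_k+\frac{1-q_k}{r_k-1}\pi_k,\qquad\Theta_k=\frac{1+s^2\tau_k^2}{1+s^2\omega_k^2}.$$
From (4.1),
$$g_{k+1}-q_kg_k=G_k(r_k-q_k)(\tau_k,1),\qquad\gamma_k=G_k(r_k-1)(\omega_k,1),$$
$$g_{k+1}-\frac{r_k}{r_k-1}\gamma_k=(-G_kp_k\pi_k,\,0).$$
Substitute the first two identities in (2.4), and multiply the third by $\delta_{k+1}$. This gives
$$\frac{e_{k+1}}{e_k}=\frac{p_k^2\Theta_k+q_k^2/\rho_k}{1-q_k},\qquad\frac{l_{k+1}}{l_k}=\frac{p_k\Theta_k+q_k/\rho_k}{1-q_k}. \tag{4.2}$$

*Step 2: the parameters.* For $0<q<1$, $0<\rho\le1$ and $0<\vartheta<\frac12$, put
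$$p=3-2q,\quad b=\frac{p+q/\rho}{1-q},\quad E=\frac{p^2+q^2/\rho}{1-q}=qb+3p,\quad\mu=\frac E{b^2},\quad\nu=\frac{2(b+1)\mu}3 .$$
We use
$$(q_k,r_k,\rho_k)=\begin{cases}(q,\ 3/2,\ \rho),&k\text{ odd},\\ (0,\ 1/(b+1),\ 2-2\vartheta),&k\text{ even}.\end{cases}$$
We need $q\le\sigma$, $\vartheta\ge\beta$, $\nu<1$, $\mu=\nu^P$, and
$$\frac{1+\vartheta E}{1-\mu}<\frac{2E}3,\qquad\frac{9\nu(2-\nu)}{4(1-\nu)}<\vartheta E,\qquad2\vartheta+\frac{2\mu}3<1-\frac1b. \tag{4.3}$$

For (a), let $\vartheta=\beta$ and let $b$ be large. The choices
$$\nu=\Big(\frac3{2b+2}\Big)^{1/(P-1)},\qquad E=b^2\nu^P,\qquad q=\frac{E-9}{b-6},\qquad\rho=\frac q{(1-q)b-p}$$
satisfy the defining relations. As $b\to\infty$, we have $E\to\infty$ because $P>2$, while $q,\rho,\nu,\mu$ tend to zero through positive values. So all the requirements hold for large $b$.

For (b), take $q=0.9$, $\rho=1$ and $\vartheta=0.4$. Then $b=21$, $E=22.5$, $\mu=5/98$ and $\nu=110/147$, so $P=\ln\mu/\ln\nu>10$. The left sides in (4.3) are less than $10.6$, $8.4$ and $0.84$. The right sides are $15$, $9$ and $20/21$.

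*Step 3: the limiting data at $s=0$.* Here $\Theta_k=1$. Start with $G_1=l_1=\pi_1=1$. By (4.2), $l_k$ repeats the values $1,b,-1,-b$, so we let $u_k$ repeat $0,1,b+1,b$. Also
$$e_1=1,\qquad e_2=E,\qquad e_{k+2}=\mu e_k,\qquad\pi_2=\frac{2E}{3b}<\nu,\qquad\pi_{k+2}=-\nu\pi_k .$$
Put $\kappa=\tau_2-\tau_1=2p/b$. Then $0<\kappa<\pi_2$. Choose $m_1=-(1+\kappa)/(1+\nu)$. It follows that $m_{k+2}=-\nu m_k$ and $\tau_{k+2}=-\nu\tau_k$, and that
$$0<\tau_1=\frac{\nu-\kappa}{1+\nu}<\tau_2=\frac{\nu(1+\kappa)}{1+\nu}<\nu,\qquad|m_k|<\nu\quad(k\ge2).$$
Thus $v_k=\sum_{i\ge k}l_i\tau_i$ decreases to zero. Normalize the values by $f_k\to0$. The first inequality in (4.3) gives $f_1<2E/3$.

Conditions H3(i) and H3(iii) hold, with $S=[0,b+1]\times\{0\}$. Since $R_{i+2,k+2}=\mu R_{ik}$, for H3(ii) it suffices to bound $R_{ik}$ below by a positive constant when $\min(i,k)\le2$.

First, $R_{21}=\rho(1-q)/2>0$ and $R_{12}=(1-q)(1-\rho/2)>0$.

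Next let $i\ge3$. The number $-g_1^{\rm T}(x_i-x_1)=v_1-v_i+|m_1|u_i$ is at least $b(\tau_2+|m_1|)$ for $i=3,4$, and at least $(1+\nu)b\tau_2$ for $i\ge5$. Both bounds exceed $\nu b>2E/3$.

For $k=2$, we have $-g_2^{\rm T}\delta_2=E$ and, by (2.4), $-g_2^{\rm T}\delta_3=e_3>0$. Since $\tau_4<\tau_3$ and $l_3,l_4<0$, also $-g_2^{\rm T}\delta_4>0$. Every $x_i$ with $i>5$ lies vertically below the segment $[x_3,x_5]$. Hence $-g_2^{\rm T}(x_i-x_2)\ge E$ for all $i\ge3$. Therefore $R_{ik}\ge2E/3-f_1>0$ for $k\le2<i$.

If $i\le2<k$, then $G_k\le9/(4b+4)$ and $v_i\le(b+1)\nu/(1-\nu)$. So
$$g_k^{\rm T}(x_i-x_k)\le\frac{9\nu(2-\nu)}{4(1-\nu)},\qquad f_i-f_k\ge\vartheta E .$$
The second inequality in (4.3) completes the verification of H3(ii).

*Step 4: the first iteration.* Replace the first triple by
$$x_1=x_2-b(1,-m_2),\qquad g_1=(-E/b,\,0),\qquad f_1=f_2+\vartheta E .$$
Now $e_1=E$, $q_1=0$ and $\gamma_1^{\rm T}\delta_2=0$. For $i\ge2$,
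$$-g_1^{\rm T}(x_i-x_1)\ge E(1-1/b),\qquad f_1<E(2\vartheta+2\mu/3).$$
Thus $R_{i1}\ge c$ by the third inequality in (4.3). Also $R_{12}=\vartheta E$. For $k\ge3$ we have $|g_k^{\rm T}\delta_1|\le9\nu/2<\vartheta E$, so
$$R_{1k}=R_{2k}+\vartheta E+g_k^{\rm T}\delta_1\ge R_{2k}.$$
Hence H3 still holds. Mark these data by a superscript $0$.

*Step 5: passage to $s>0$.* Keep $x_1,x_2,g_2$, and take $g_1=-(E/b)(1,-s^2m_2)$. Then $\delta_1$ is a steepest descent step in the coordinates $(u/s,v)$. Set $f_1-f_2=\vartheta e_1$ and $\delta_2=d_2$. By (2.4), $\delta_2=\delta_2^0+O(s)$. Generate the remaining data by (4.1) and (4.2) for $k\ge2$. The constants below are independent of $s$.

The derivative of $t\mapsto\ln(1+s^2t^2)$ is at most $s$ in absolute value, so $|\ln\Theta_k|\le Cs|\pi_k|$. As long as $|\pi_k|\le2|\pi_k^0|$, the ratios in (4.2) differ from their values at $s=0$ by factors $1+O(sh_k)$. Since $\sum h_k<\infty$, induction gives, for small $s$ and all $k\ge2$,
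$$\pi_k=\pi_k^0(1+O(s)),\qquad e_k=e_k^0(1+O(s)),\qquad l_k=\Lambda l_k^0(1+O(sh_k)),$$
where $\Lambda=1+O(s)$ does not depend on $k$. Since $m_{k+1}-m_k=(1-q_k/r_k)\pi_k$, the numbers $m_k$ have a limit $m_\infty=O(s)$, and
$$m_k-m_\infty=m_k^0+O(sh_k),\qquad\tau_k-m_\infty=\tau_k^0+O(sh_k).$$

Normalize again by $f_k\to0$. In the coordinates $(u/\Lambda,\ v+m_\infty u)$, after a translation, summation of the steps gives
$$x_k=x_k^0+O(sh_k),\qquad g_k=g_k^0+(O(sf_k^0),\,0),\qquad f_k=f_k^0(1+O(s))\qquad(k\ge2).$$
The first triple changes by $O(s)$. By (2.6), $R_{ik}=R_{ik}^0+O(s)(f_i^0+f_k^0)$. So H3 holds for small $s$, and Lemma 2.2, with $w_k=(0,1)$, gives an interpolating function in $\mathcal F_P$.

Express this function in the coordinates $(u/s,v)$. Multiplying it by a positive constant does not change $d_k$ for $k\ge2$, so we can arrange that $\lambda_1=1$ too. Method A then generates the prescribed sequence, which has four cluster points. Each step has $q_k\in\{0,q\}$ and $f_k-f_{k+1}\ge\vartheta e_k$, so the strong Wolfe conditions hold.

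*Step 6: the other methods.* When $q_k=0$, the direction $d_{k+1}$ does not depend on $\rho_k$. In (b), all remaining steps have $\rho_k=1$. Hence the three methods coincide.

In (a), the left side of (2.2) is at least $ch_k^{2P}$, and $\|g_k\|^\alpha\le Ch_k^{2P}$ when $\alpha\ge2P/(P-1)$. Replace $f(x)$ by $M^{-2}f(Mx)$. This preserves unit steplengths and (2.3), and multiplies the two sides of (2.2) by $M^{-2}$ and $M^{-\alpha}$. Since $\alpha>2$, for large $M$ the test holds at every step, and Method B coincides with Method A. □

## 5. The sharp growth condition

The positive direction needs convergence of the function values. For Method B this follows from [1, Theorem 4.2]. We include a short proof that covers both methods.

**Lemma 5.1** *Let $f\in C^2(R^n)$ be convex with bounded level sets. Every infinite run of Method A or B with Wolfe steps satisfies $f_k\to f^*$.*

**Proof** The function $f(x)-g_k^{\rm T}x$ is minimal at $x_k$. Compare its value there with its value at $x_{k+1}-\gamma_k/L$, where $L\ge1$ bounds the Hessian on a sufficiently large ball. This gives $\|\gamma_k\|^2\le2LR_k$. Also $R_k\le\min(e_k,\delta_k^{\rm T}\gamma_k)$ and $\sum e_k<\infty$. Hence $\gamma_k\to0$, and $0<1/\rho_k\le Ct_k$ for either choice of $\rho_k$.

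Suppose that $\|g_k\|\ge c$ for all $k$. Since $q_k\le\sigma$, the numbers $q_k/(1-q_k)$ are bounded, so $V_kg_{k+1}-g_{k+1}\to0$. By (2.1), for large $k$,
$$-g_{k+1}^{\rm T}d_{k+1}\ge ct_k,\qquad\|d_{k+1}\|\le Ct_k(\|V_k\|+\|\delta_k\|).$$
Put $Z_k=\|\delta_k\|/e_k$. Since $\|V_k\|\le C\|\gamma_k\|Z_k$, we obtain $Z_{k+1}\le C\|\gamma_k\|Z_k+C$. Thus $Z_k$ is bounded. But (2.3) gives $Z_k\ge(1-\sigma)/\|\gamma_k\|\to\infty$, a contradiction.

So $\liminf\|g_k\|=0$. Convexity, boundedness of the iterates and monotonicity of $f_k$ give the result. □

**Theorem 5.2** *Fix the Wolfe parameters, an integer $N\ge2$ and a real number $P\ge2$. For Method A, the following are equivalent.*

(i) *In every dimension, every infinite run with Wolfe steps converges on every convex $C^N$ function with bounded level sets and growth of order $P$.*

(ii) *$P\le N$.*

*For Method B,* (ii) *implies* (i). *If $P>N$, then* (i) *fails for Method B whenever $\alpha\ge2P/(P-1)$ or $\beta\le\beta_P$.*

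**Proof** If $P>N$, the members of $\mathcal F_P$ are $C^N$. Theorems 4.1(a) and 3.2 give the stated failures.

Let $P\le N$, and suppose that $S$ has more than one point. Choose $y,y'\in S$ at maximal distance, and put $d=(y-y')/\|y-y'\|$. Then $\mathrm{dist}(y+td,S)=t$ for $t\ge0$. The function $t\mapsto f(y+td)-f^*$ is $C^N$ and vanishes for small $t\le0$, so it is $o(t^N)$ as $t\downarrow0$. This contradicts (1.2). The minimizer is therefore unique, and the iterates converge by Lemma 5.1. □

Thus, for Method A, these smoothness and growth assumptions guarantee convergent iterates only when they already force a unique minimizer. We have not determined the threshold for Method B for all the remaining values of $\alpha$ and $\beta$. Nor have we shown that the failure with unit steplengths occurs on an open set of starting points.

## References

[1] JIAO Baocong, YU Jingjing, CHEN Lanping. *Derivation and global convergence for memoryless non-quasi-Newton method* [J]. J. Math. Res. Exposition, 2009, **29**(3): 423–433.

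[2] PERRY A. *A class of conjugate gradient algorithms with a two step variable metric memory* [R]. Discussion Paper 269, Northwestern University, 1977.

[3] SHANNO D F. *On the convergence of a new conjugate gradient algorithm* [J]. SIAM J. Numer. Anal., 1978, **15**(6): 1247–1257.

[4] POWELL M J D. *Some global convergence properties of a variable metric algorithm for minimization without exact line searches* [C]. SIAM-AMS Proc., 1976, **9**: 53–72.

[5] BURACHIK R, GRAÑA DRUMMOND L M, IUSEM A N, SVAITER B F. *Full convergence of the steepest descent method with inexact line searches* [J]. Optimization, 1995, **32**: 137–146.

[6] ABSIL P-A, MAHONY R, ANDREWS B. *Convergence of the iterates of descent methods for analytic cost functions* [J]. SIAM J. Optim., 2005, **16**: 531–547.

[7] GONZAGA C C. *Two facts on the convergence of the Cauchy algorithm* [J]. J. Optim. Theory Appl., 2000, **107**: 591–600.

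[8] BOLTE J, PAUWELS E. *Curiosities and counterexamples in smooth convex optimization* [J]. Math. Programming, 2022, **195**: 553–603.

[9] POWELL M J D. *Nonconvex minimization calculations and the conjugate gradient method* [C]. Lecture Notes in Math., 1984, **1066**: 122–141.

[10] DAI Yuhong. *A perfect example for the BFGS method* [J]. Math. Programming, 2013, **138**: 501–530.

[11] DIAO Rui. *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*. arXiv:2609.09686, 2026.

[12] ASL A, OVERTON M L. *Analysis of limited-memory BFGS on a class of nonsmooth convex functions* [J]. IMA J. Numer. Anal., 2021, **41**: 1–27.

[13] XIE Yuchen. *BFGS on convex nonsmooth functions: convergence and failure*. arXiv:2611.39599, 2026.

[14] LIU Benqi, WANG Zichen, WEN Zaiwen, ZHANG Liwei, YUAN Yaxiang. *On the nonconvergence of the DFP method*. arXiv:2608.21708, 2026.

[15] POWELL M J D. *On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables* [J]. Math. Programming, 2000, **87**: 281–301.

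[16] DEMAILLY J-P. *Complex Analytic and Differential Geometry* [M]. Université de Grenoble, 2012, Chapter I, Section 5.
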